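# Asymptotically Sharp Error Floors for Projected Subgradient Methods under Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for the projected subgradient method on $L$-Lipschitz convex problems with a cardinality constraint contain a nonvanishing term $L\|x^*\|$. This paper studies how far that term can be lowered. We give an explicit function $\Phi$ of the initial distance $\epsilon$, a bound on $\|x^*\|$, and the ratio $r/s$ of the cardinality of $x^*$ to the cardinality bound. Over all stepsizes prescribed in advance, the best worst-case error $\mathcal E_K$ of $K$ iterates in unrestricted dimension satisfies $\Phi^2-64\epsilon^2/s\le(\mathcal E_K/L)^2\le\Phi^2+\epsilon^2/K$. The same holds for the stochastic method. For $r=s\to\infty$, the known term is optimal precisely when $\epsilon\ge\sqrt2\|x^*\|$. For even $r$ with $r/2$ dividing $s$, we also construct one instance, with fixed subgradient and tie-breaking rules, on which no stepsize sequence takes the error below $(r/s)^{1/4}L\|x^*\|/250$ from the origin. A constant stepsize attains this order.

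**Keywords:** Cardinality-constrained optimization, projected subgradient method, hard thresholding, lower bound.

## 1 Introduction

This paper is concerned with the problem

$$
\min_{x\in\mathbb R^n}\ F(x)\quad\text{s.t.}\quad x\in S:=\{x\mid \|x\|_0\le s\},\tag{1.1}
$$

where $F$ is convex and $L$-Lipschitz, $\|x\|_0$ counts the nonzero entries of $x$, and $s<n$. A main example is the exact penalty function $F=f+\tau(\|g^+\|_1+\|h\|_1)$ of a sparse problem with constraints $g(x)\le0$ and $h(x)=0$ [1], when $f,g$ are convex and Lipschitz and $h$ is affine. Applications of cardinality constraints are surveyed in [2]. The projected subgradient method (PSM) for (1.1) is

$$
x^{k+1}\in\Pi_S(x^k-\alpha_kd^k),\qquad d^k\in\partial F(x^k).\tag{1.2}
$$

Its stochastic version (SPSM) replaces $d^k$ by an unbiased estimate.

### 1.1 Literature review

Three lines of work bear on the accuracy of (1.2).

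- *The first line* assumes only convexity and Lipschitz continuity. Liu, Li and Shen [3] analyzed PSM and SPSM in this setting. Pan, Xie, Xiu and Tao [1, Theorem 4.1] improved their constants. They showed that if $x^*$ solves (1.1) and $\|x^1-x^*\|\le\epsilon$, then
$$
\min_{k\le K}F(x^k)-F(x^*)\le\frac{\epsilon^2+L^2\sum_{k=1}^K\alpha_k^2}{2\sum_{k=1}^K\alpha_k}+L\|x^*\|.\tag{1.3}
$$
The last term, which we call the error floor, is the same in both papers. The origin already satisfies $F(0)-F(x^*)\le L\|x^*\|$, so (1.3) certifies no progress when $x^1=0$.

- *The second line* uses curvature or a statistical model, and lets $s$ exceed the cardinality $r$ of the target. For smooth objectives with restricted condition number $\kappa$, a bound $s$ of order $\kappa^2r$ suffices for iterative hard thresholding [4]. Lower bounds based on bad fixed points at a given stepsize appear in [5, 6, 7]. Statistical guarantees for nonsmooth losses are given in [8]. Closest to our analysis, Shen and Li [9] found the exact factor by which one projection onto $S$ can increase the distance to an $r$-sparse vector. Their result does not say whether this loss can recur at every step on one convex function.

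- *The third line* establishes worst-case bounds over convex feasible sets [10, 11, 12], where there is no floor. We borrow two devices from it: introducing unused coordinates along a run [10], and constructing a trajectory before the function that interpolates it [11].

*What is the smallest error floor that a choice of stepsizes in (1.2) can guarantee?*

### 1.2 Contributions

Suppose that $\|x^*\|_0\le r\le s$, $\|x^*\|\le R$ and $\|x^1-x^*\|\le\epsilon$. Put

$$
\rho:=r/s,\qquad \lambda:=\tfrac12\big(\sqrt{\rho^2+4\rho}-\rho\big),
$$

and define $\Phi$ by Table 1.

**Table 1.** Error floors of PSM.

| Initial distance | Floor in [1, 3] | Floor $L\Phi$ in this paper |
|---|---|---|
| $\epsilon^2\le(2-\lambda)R^2$ | $LR$ | $L\sqrt\lambda\,\epsilon$ |
| $(2-\lambda)R^2\le\epsilon^2\le(1+1/\rho)R^2$ | $LR$ | $L\sqrt{R^2-\big(R-\sqrt{\rho(\epsilon^2-R^2)}\big)^2}$ |
| $\epsilon^2\ge(1+1/\rho)R^2$ | $LR$ | $LR$ |

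Our results are the following.

1. With a suitable constant stepsize, the best of $K$ iterates of PSM has error at most $L\sqrt{\Phi^2+\epsilon^2/K}$. This also holds in expectation for SPSM when the estimates have second moment at most $L^2$ (Theorem 3.1).

2. No prescribed stepsize sequence guarantees an error below $L\sqrt{(\Phi^2-64\epsilon^2/s)^+}$ (Theorem 3.2). The hard instance depends on the stepsizes, and its dimension grows with $K$. It is infinitely differentiable and its projections are unique, so the failure involves no choice of subgradients or ties. On nonsmooth instances, the bound extends to the normalized and Polyak rules used in [1] (Corollary 3.2).

3. If $r$ is even and $r/2$ divides $s$, there is one piecewise linear instance, with fixed subgradient and tie-breaking rules, on which PSM from the origin has error at least $\rho^{1/4}L\|x^*\|/250$ at all iterations and for all stepsizes (Theorem 4.1). Since $\sqrt\lambda\le\rho^{1/4}$, adaptive stepsizes can improve the floor from the origin by at most a constant factor for these $r$ and $s$.

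### 1.3 Organization

Section 2 fixes the setting and collects identities for $\Phi$. Section 3 proves the matching upper and lower bounds. Section 4 treats arbitrary stepsizes with the origin as initial point. Section 5 lists the remaining questions.

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, $t^+:=\max\{t,0\}$, and $\Gamma(x)$ is the support of $x$. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. We write $\mathbf 1_J$ for the indicator vector of $J$, and $u_J:=\mathbf 1_J/\sqrt{|J|}$. The elements of $\Pi_S(z)$ are the vectors $z_J$, where $J$ indexes $s$ entries of largest magnitude.

### 2.2 Worst-case error

Fix integers $1\le r\le s$ and numbers $L,R,\epsilon>0$.

**Definition 2.1.** An *admissible instance* consists of a dimension $n>s$, a convex $L$-Lipschitz function $F$ on $\mathbb R^n$, a solution $x^*$ of (1.1) with $\|x^*\|_0\le r$ and $\|x^*\|\le R$, and a point $x^1\in S$ with $\|x^1-x^*\|\le\epsilon$. With $F^*:=F(x^*)$, let

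$$
\mathcal E_K:=\inf_{\alpha_1,\dots,\alpha_K>0}\ \sup\ \Big(\min_{k\le K}F(x^k)-F^*\Big),
$$

where the supremum is over all admissible instances and all runs of (1.2).

The case $r=s$ places no extra restriction on the cardinality of $x^*$, as in [1]. For SPSM we assume that the estimates $\tilde d^k$ satisfy

$$
\mathbb E(\tilde d^k\mid x^1,\dots,x^k)\in\partial F(x^k),\qquad \mathbb E\|\tilde d^k\|^2\le L^2.\tag{2.1}
$$

Thus PSM is a special case of SPSM.

### 2.3 The error floor

The number $\lambda\in(0,1)$ solves $\lambda^2=\rho(1-\lambda)$. Set

$$
v:=\min\Big\{R,\frac{\epsilon}{\sqrt{2-\lambda}}\Big\},\qquad \bar b:=\min\big\{v,\sqrt{\rho(\epsilon^2-v^2)}\big\},\qquad\theta:=\frac{\bar b}{v}.
$$

The three rows of Table 1 correspond to $\theta=\lambda$, $\theta\in[\lambda,1]$ and $\theta=1$. In each row,

$$
\Phi^2=2\bar bv-\bar b^2\le v^2,\qquad D^2:=v^2+\bar b^2/\rho=\min\{\epsilon^2,(1+1/\rho)R^2\}.\tag{2.2}
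$$

**Lemma 2.1.** *Let $\mu:=\rho(1-\theta)/\theta$ and $c:=\theta-\mu$. Then $0\le\mu<1$, $c\ge0$ and $\mu\epsilon^2+cR^2=\Phi^2$. Moreover, for all real $b',v'$,*

$$
2b'v'-b'^2\le\mu\,(v'^2+b'^2/\rho)+c\,v'^2.\tag{2.3}
$$

*Proof.* As a function of $\theta$, the number $\mu$ is decreasing and equals $\lambda$ at $\theta=\lambda$. Hence $0\le\mu\le\lambda\le\theta$. Inequality (2.3) is a rearrangement of $2b'v'\le\theta v'^2+b'^2/\theta$, so it is an equality at $(\bar b,v)$. Either $\mu=0$ or $D=\epsilon$, and either $c=0$ or $v=R$. Therefore $\Phi^2=\mu D^2+cv^2=\mu\epsilon^2+cR^2$. ∎

## 3 Sharp bounds for prescribed stepsizes

### 3.1 Upper bound

We begin with an estimate for one projection. When $\theta=\lambda$ we have $c=0$, and the estimate is the dimension-free form of [9, Theorem 1]. The counting argument below is theirs.

**Lemma 3.1.** *If $x\in\Pi_S(z)$ and $\|x^*\|_0\le r$, then*

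$$
(1-\mu)\|x-x^*\|^2\le\|z-x^*\|^2+c\|x^*\|^2.
$$

*Proof.* Write $x=z_J$ with $|J|=s$. Let $M:=\Gamma(x^*)\setminus J$, $N:=J\setminus\Gamma(x^*)$ and $j:=|J\cap\Gamma(x^*)|$. Then $|M|\le r-j\le\rho(s-j)=\rho|N|$. No entry of $z$ on $M$ exceeds an entry on $N$ in magnitude, so $\|z_M\|^2\le\rho\|z_N\|^2$.

With $b':=\|z_M\|$ and $v':=\|x^*_M\|\le\|x^*\|$, it follows that $v'^2+b'^2/\rho\le\|x-x^*\|^2$. Also,

$$
\|x-x^*\|^2-\|z-x^*\|^2\le\|x^*_M\|^2-\|z_M-x^*_M\|^2\le2b'v'-b'^2.
$$

The claim follows from (2.3). ∎

**Theorem 3.1.** *Suppose that the instance is admissible and (2.1) holds. Then SPSM with $\alpha_k=\alpha>0$ satisfies*

$$
\mathbb E\Big[\min_{k\le K}F(x^k)\Big]-F^*\le\frac{\Phi^2+\epsilon^2/K}{2\alpha}+\frac{\alpha L^2}{2}.
$$

*For $\alpha=\sqrt{\Phi^2+\epsilon^2/K}/L$, the right-hand side equals $L\sqrt{\Phi^2+\epsilon^2/K}$.*

*Proof.* Let $E_k:=\mathbb E\|x^k-x^*\|^2$ and $\Delta_k:=\mathbb EF(x^k)-F^*$. Lemma 3.1 and the subgradient inequality give

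$$
(1-\mu)E_{k+1}\le E_k-2\alpha\Delta_k+\alpha^2L^2+cR^2.
$$

Multiply by $(1-\mu)^{k-1}$ and sum over $k\le K$. With $W:=\sum_{k=1}^K(1-\mu)^{k-1}$, we obtain

$$
\frac{2\alpha}{W}\sum_{k=1}^K(1-\mu)^{k-1}\Delta_k\le\frac{\epsilon^2}{W}+cR^2+\alpha^2L^2.
$$

Now $1/W=\mu+(1-\mu)^K/W\le\mu+1/K$, and $\mu\epsilon^2+cR^2=\Phi^2$. A minimum is at most a weighted average, which proves the theorem. ∎

### 3.2 Lower bound

The next theorem is the main result of the paper.

**Theorem 3.2.** *Let $\gamma>0$ satisfy $\gamma^2<\Phi^2-64D^2/s$. For every $K$ and all $\alpha_1,\dots,\alpha_K>0$, there is an admissible instance with $n\le r+(K+1)s$ such that:*

1. *$F$ is nonnegative, infinitely differentiable, and zero near $x^*$;*
2. *the first $K$ projections in (1.2) are unique;*
3. *$F(x)-F^*\ge L\gamma$ for every $x$ in the linear span of $x^1,\dots,x^K$.*

In particular, averaging the iterates does not help. The instance also satisfies Assumption 4.1 of [1], with $f=0$ and the single constraint $g=F/\tau$. For these data the penalty is exact for every $\tau>0$.

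The proof keeps the iterates constant on their supports, and keeps these supports disjoint from that of $x^*$. This is the extremal configuration for one projection in [9]. The task is to restore it after a step of any length, using subgradients of a single convex function. We do so by making each subgradient an outer normal to one box.

**Lemma 3.2.** *Suppose that $D=1$, $\gamma>0$ and $\gamma^2<\Phi^2-64/s$. Let $\alpha_1,\dots,\alpha_K>0$, $n=r+(K+1)s$, $T=\{1,\dots,r\}$ and $x^*=vu_T$. There are points $x^1,\dots,x^{K+1}\in S$ vanishing on $T$, and affine functions $\ell_1,\dots,\ell_K$ with gradients $d^k$ of norm at most $1$, such that $\|x^1-x^*\|=1$ and, for $k,l\le K$:*

1. *$x^{k+1}$ is the projection of $z^k:=x^k-\alpha_kd^k$, and the retained entries are strictly larger in magnitude than the discarded ones;*
2. *$\ell_k(x^l)\le\ell_l(x^l)$ and $\ell_l(x^l)\ge\gamma$;*
3. *$\ell_k(x^*)<0$.*

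*Proof.* The assumptions imply $\gamma<v<1$ and $s>64$. Choose $b\in(0,\bar b)$ so close to $\bar b$ that

$$
\sigma^2:=2bv-b^2>\gamma^2+64/s,\qquad\sigma>0.
$$

Put $a_1:=\bar b/\sqrt\rho$. Then $a_1^2+v^2=1$ and $b/\sqrt r<a_1/\sqrt s$.

Each iterate will have the form $x^k=a_ku_{J_k}$, with $|J_k|=s$, $J_k\cap T=\emptyset$ and level $a_k\ge a_1$. Choose any such $J_1$. An index is *fresh* if it lies outside $T$ and has not yet belonged to a support. In $J_1$, and whenever the whole support is replaced, we mark two indices of the new support as *twins*. They will be used in the proof of Theorem 3.2.

*Step 1: the trajectory.* Fix $k$ and drop it from the notation. Let $\omega:=\sqrt{2a^2+b^2}$. We define $p=\alpha d$ in four exhaustive cases. In each case we check (1) and $\|p\|\le\alpha$. Except in case (c), we also check

$$
\langle d,x-x^*\rangle>\gamma.\tag{3.1}
$$

**(a) Exchange: $a\le4$ and $\alpha\le\omega$.** If $\alpha\le b$, take $p=-\alpha u_T$. Then $z=x+\alpha u_T$ projects to $x$, and $\langle d,x-x^*\rangle=v>\gamma$.

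If $\alpha>b$, let $t:=a/\sqrt s$, and let $m$ be the largest integer in $[0,s-2]$ with $b^2+2mt^2\le\alpha^2$. Choose $I\subset J$ of size $m$ avoiding the twins, and a set $I'$ of $m$ fresh indices. Take

$$
p=t(\mathbf 1_I-\mathbf 1_{I'})-bu_T.
$$

Then $z=au_{(J\setminus I)\cup I'}+bu_T$, and the projection removes the second summand. The choice of $m$ and the inequality $\alpha^2\le b^2+2st^2$ give

$$
\alpha^2\ge\|p\|^2\ge\alpha^2-4t^2\ge\alpha^2-64/s.
$$

Consequently,

$$
\langle p,x-x^*\rangle=mt^2+bv=\frac{\|p\|^2+\sigma^2}{2}>\frac{\alpha^2+\gamma^2}{2}\ge\alpha\gamma.
$$

**(b) Expansion: $\alpha>\omega$.** Let $J'$ be a set of $s$ fresh indices, and define

$$
p_0:=a(u_J-u_{J'})-bu_T,\qquad p_1:=u_J-u_{J'}-\sqrt\rho\,u_T.
$$

Since $\|p_0\|=\omega$, there is $y>0$ for which $p:=p_0+yp_1$ has norm $\alpha$. The entries of $z$ on $J$, $J'$ and $T$ have magnitudes

$$
\frac{y}{\sqrt s},\qquad\frac{a+y}{\sqrt s},\qquad\frac{b/\sqrt\rho+y}{\sqrt s},
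$$

respectively. As $a>b/\sqrt\rho$, the next iterate is $(a+y)u_{J'}$.

To check (3.1), note first that $\langle p_0,x-x^*\rangle=(\|p_0\|^2+\sigma^2)/2\ge\sigma\|p_0\|$. The identity

$$
(b+\rho v)^2-\rho(2+\rho)(2bv-b^2)=\big((1+\rho)b-\rho v\big)^2
$$

gives

$$
\langle p_1,x-x^*\rangle=a+\sqrt\rho\,v\ge\frac{b+\rho v}{\sqrt\rho}\ge\sigma\sqrt{2+\rho}=\sigma\|p_1\|.
$$

By the triangle inequality, $\langle p,x-x^*\rangle\ge\sigma\|p\|>\alpha\gamma$.

**(c) Contraction: $a>4$ and $\alpha\le a-1$.** Take $p=\alpha u_J$. The next iterate is $(a-\alpha)u_J$, whose level is at least $1>a_1$.

**(d) Halving: $a>4$ and $a-1<\alpha\le\omega$.** Let $J'$ be a set of $s$ fresh indices, and take $p=0.55a\,u_J-0.5a\,u_{J'}$. Then $\|p\|<3a/4<\alpha$. The vector $z=0.45a\,u_J+0.5a\,u_{J'}$ projects to $0.5a\,u_{J'}$, whose level exceeds $2$. Since $\omega\le1.5a$,

$$
\langle d,x-x^*\rangle=0.55a^2/\alpha>1>\gamma.
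$$

*Step 2: the affine functions.* In all four cases,

$$
d^k_i\ge0\ \text{ for } i\in J_k,\qquad d^k_i\le0\ \text{ for } i\notin J_k.\tag{3.2}
$$

Set $\hat a_{K+1}:=a_{K+1}$. Going backwards, set $\hat a_k:=\hat a_{k+1}$ if step $k$ is a contraction, and $\hat a_k:=a_k$ otherwise. Then $\hat a_k\le a_k$. Let $\hat x^k:=\hat a_ku_{J_k}$.

An index survives step $k$ only in cases (a) and (c). In both cases $\hat a_{k+1}=\hat a_k$, because an exchange preserves the level and is never followed by a contraction. An index that leaves the support never returns. Hence each coordinate takes at most one nonzero value along $\hat x^1,\dots,\hat x^{K+1}$, and this value is positive. These points are therefore vertices of a box, and (3.2) gives

$$
\langle d^k,\hat x^l-\hat x^k\rangle\le0\qquad(k,l\le K).\tag{3.3}
$$

Define $\ell_k(x):=\gamma+\langle d^k,x-\hat x^k\rangle$. Either $x^k=\hat x^k$ or $d^k=u_{J_k}$, so $\ell_k(x^k)=\gamma+\|x^k-\hat x^k\|$. By (3.3),

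$$
\ell_k(x^l)\le\gamma+\langle d^k,x^l-\hat x^l\rangle\le\gamma+\|x^l-\hat x^l\|=\ell_l(x^l).
$$

This proves (2). If step $k$ is a contraction, then $\ell_k(x^*)=\gamma-\hat a_k\le\gamma-1<0$. In the other cases, (3) follows from (3.1). ∎

Let $\ell_0(x):=\gamma-\langle u_T,x\rangle$, so that $\ell_0(x^k)=\gamma$ and $\ell_0(x^*)<0$. By Lemma 3.2, the points $x^k$ form a run of PSM on

$$
\max\{0,\ell_0,\ell_1,\dots,\ell_K\},\tag{3.4}
$$

and this function vanishes at $x^*$. It remains to move the iterates away from its kinks.

*Proof of Theorem 3.2.* It suffices to treat $D=1$ and to construct, for any $\delta>0$ and any stepsizes, a $(1+\delta)$-Lipschitz function $F_0$ with error at least $\gamma$. Indeed, in the general case choose $\delta$ so that $(1+\delta)\gamma$ still satisfies the hypothesis. Construct $F_0$ for the data $\epsilon/D$, $R/D$, $(1+\delta)\gamma/D$ and the stepsizes $\alpha_kL/((1+\delta)D)$. Then take $F(x)=LD\,F_0(x/D)/(1+\delta)$.

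Consider the trajectory of Lemma 3.2. Associate the vector $(e_i-e_j)/\sqrt2$ with each twin pair $i<j$, where $e_i$ is a coordinate vector. These vectors are orthonormal. Let $U$ be their span, $w$ their sum, and $w^k$ the one supported in $J_k$. By construction, $x^*$, $x^k$, $\hat x^k$ and $d^k$ are orthogonal to $U$.

For small $\eta>0$, define $c^k:=\xi_kw^k$, where $\xi_1=0$ and

$$
\xi_{k+1}:=\begin{cases}\xi_k+\eta\alpha_k(1-\xi_k),&w^{k+1}=w^k,\\ \eta\alpha_k,&w^{k+1}\ne w^k.\end{cases}
$$

Then $c^k=O(\eta)$ and $c^{k+1}=(c^k-\alpha_k\eta(c^k-w))_{J_{k+1}}$. The vectors $c^k$ are pairwise distinct, because $\xi_k>0$ for $k\ge2$ and $\xi_k$ strictly increases while a twin pair survives.

Let $\psi(c):=\frac\eta2\|c-w\|^2$, and put

$$
\tilde x^k:=x^k+c^k,\qquad\tilde\ell_k(x):=\ell_k(x)+\psi(c^k)+\eta\langle c^k-w,x-c^k\rangle.
$$

The vector $\tilde x^k-\alpha_k\nabla\tilde\ell_k$ differs from $z^k$ by $O(\eta)$. For small $\eta$, Lemma 3.2(1) shows that its projection is unique and retains $J_{k+1}$. This projection is therefore $\tilde x^{k+1}$. For $k\ne l$, orthogonality gives

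$$
\tilde\ell_k(\tilde x^l)=\ell_k(x^l)+\psi(c^l)-\frac\eta2\|c^l-c^k\|^2<\tilde\ell_l(\tilde x^l).
$$

Moreover, $\tilde\ell_l(\tilde x^l)>\gamma=\ell_0(\tilde x^l)$, since $c^l\ne w$. For small $\eta$ we also have $\tilde\ell_k(x^*)<0$ and $\|\nabla\tilde\ell_k\|\le1+\delta$.

Thus $G:=\max\{0,\ell_0,\tilde\ell_1,\dots,\tilde\ell_K\}$ equals $\tilde\ell_k$ near $\tilde x^k$ and vanishes near $x^*$. Let $F_0$ be the convolution of $G$ with an even, infinitely differentiable probability density supported in a sufficiently small ball. Then $F_0$ is convex and $(1+\delta)$-Lipschitz, and it agrees with $G$ near these points. PSM started at $\tilde x^1=x^1$ therefore generates the points $\tilde x^k$.

Jensen's inequality gives $F_0\ge G\ge\max\{0,\ell_0\}$. All iterates vanish on $T$, so $F_0\ge\gamma$ on their span. ∎

Combining the two theorems gives the following conclusion.

**Corollary 3.1.** *For all $K\ge1$,*

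$$
\Phi^2-\frac{64D^2}{s}\le\Big(\frac{\mathcal E_K}{L}\Big)^2\le\Phi^2+\frac{\epsilon^2}{K}.
$$

*The same bounds hold for the expected error of SPSM when the supremum also ranges over estimates satisfying (2.1).*

By (2.2), the loss $64D^2/s$ is at most $\min\{64\epsilon^2/s,\,128R^2/r\}$. If $\epsilon^2\ge(1+s/r)R^2$, then $\mathcal E_K\ge LR\sqrt{(1-128/r)^+}$. So the coefficient $1$ of $L\|x^*\|$ in (1.3) cannot be replaced by a smaller absolute constant. If $\epsilon^2<(1+s/r)R^2$, then $\Phi<R$, and a constant stepsize gives a strictly smaller floor.

The paper [1] also uses two rules that depend on the run. They obey the same lower bound.

**Corollary 3.2.** *Let $K\ge1$ and let $\gamma$ be as in Theorem 3.2. Consider either of the following rules:*

1. *$\alpha_k=t_k/\|d^k\|$, with prescribed $t_k>0$;*
2. *$\alpha_k=t_k(F(x^k)-F^*-\nu)/\|d^k\|^2$, with prescribed $t_k\in(0,2]$ and $\nu\ge0$, stopping if $F(x^k)\le F^*+\nu$.*

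*There are a piecewise linear admissible instance and a run of PSM with $F(x^k)-F^*\ge L\gamma$ for all generated iterates with $k\le K$.*

*Proof.* Rescale so that $L=D=1$. For rule (1), apply Lemma 3.2 with $\alpha_k=t_k$.

For rule (2), the function (3.4) has value $\gamma$ at $x^1$, so the method stops there if $\nu\ge\gamma$. Otherwise, apply the lemma with $\alpha_k=t_k(\gamma-\nu)\le2$. An expansion produces a level at most $\alpha_k$, so no level exceeds $2$. No contraction occurs, and (3.4) has value $\gamma$ at $x^1,\dots,x^K$.

In both cases, append a set $P$ of new coordinates and replace $d^k$ by $d^k-\sqrt{1-\|d^k\|^2}\,u_P$. This leaves the values $\ell_k(x^l)$ and $\ell_k(x^*)$ unchanged. If $|P|$ is large enough, the projections discard the new entries. All subgradients used now have norm $1$, so each rule produces exactly the stepsizes of the construction. ∎

## 4 Bounds for arbitrary stepsizes from the origin

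The algorithms in [1] are stated with the origin as initial point. In this case we may take $\epsilon=R$, and Theorem 3.1 gives

$$
\min_{k\le K}F(x^k)-F^*\le LR\sqrt{\lambda+1/K}\le LR\sqrt{\sqrt\rho+1/K}.\tag{4.1}
$$

This section shows that the order $\rho^{1/4}$ cannot be improved, even if the stepsizes are chosen with full knowledge of $F$. Throughout the section, ties in the projection are resolved by retaining smaller indices.

We use the following replication of an instance. Replace each coordinate by a block of $j$ consecutive coordinates. Let $B$ be the matrix whose columns are the vectors $u_I$, where $I$ ranges over the blocks. Use the function $F(B^\top x)$, the subgradients $Bd(B^\top x)$ and the cardinality bound $js$. On the range of $B$, the projection retains whole blocks, so the new iterates are $Bx^k$. Norms, errors and the Lipschitz constant are unchanged, while cardinalities are multiplied by $j$.

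### 4.1 A fourth-root lower bound

**Theorem 4.1.** *Let $r=2j$ and $s=qj$ for integers $j\ge1$ and $q\ge2$. There are a piecewise linear convex $L$-Lipschitz function $F$ on $\mathbb R^{s+j}$, a global minimizer $x^*$ with $\|x^*\|_0=r$, and a selection $d(x)\in\partial F(x)$ with the following property. For every sequence $\alpha_k\ge0$, PSM with $x^1=0$ and $d^k=d(x^k)$ satisfies*

$$
F(x^k)-F^*\ge\frac1{250}\Big(\frac rs\Big)^{1/4}L\|x^*\|\qquad\text{for all }k\ge1.
$$

In the construction, progress requires increasing a coordinate $y$. A short step increases it too little to survive the projection. A long step displaces a second coordinate $w$, and correcting $w$ undoes the gain in $y$.

*Proof.* By replication we may assume $j=1$. Let $m:=s-1$, and write $x=(w,y,a)\in\mathbb R\times\mathbb R\times\mathbb R^m$. The projection sets one entry of least magnitude to zero. Put

$$
\gamma:=m^{-1/4}/35,\qquad\zeta:=84\gamma^2,\qquad A(a):=m^{-1/2}\textstyle\sum_ia_i,
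$$

so that $\zeta\sqrt m<0.07$. Define

$$
\begin{aligned}
G_1&:=|w-1|+\gamma(1-y)+2\gamma\max_i(\zeta-a_i)^+,\\
G_2&:=\max\{2|w-1|,\ 3(1-w)-A(a)\}-12\gamma(1-y^+),\\
F&:=\max\{2\gamma\zeta,\ G_1,\ G_2\}.
\end{aligned}
$$

This function is convex and Lipschitz with $L=3.2$. It attains its minimum $2\gamma\zeta$ at $x^*=(1,1,0)$.

At minimizers, select $d=0$. Elsewhere, select $d$ as follows.

- If $G_1\ge G_2$, the $w$-component is $1$ for $w\ge1$ and $-1$ for $w<1$. The $y$-component is $-\gamma$. The $a$-component is $-2\gamma e_i$ if a smallest entry $a_i$ is below $\zeta$, and zero otherwise.
- If $G_2>G_1$, take the gradient of an active affine piece of $G_2$, with $y$-component $12\gamma$ for $y>0$ and $0$ for $y\le0$.

Let $V(w):=|w-1|$ for $w\ge0$, and $V(w):=\max\{1,-w\}$ for $w<0$. Then $V$ is $1$-Lipschitz and $|w-1|/2\le V(w)\le|w-1|$. Consider the conditions

$$
a\ge0\ \text{ and at most one }a_i\text{ is below }\zeta,\tag{4.2}
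$$

$$
y\le4\gamma\,(V(w)-14\gamma)^+.\tag{4.3}
$$

Condition (4.3) implies $F\ge G_1\ge\gamma+(1-4\gamma^2)|w-1|\ge\gamma$.

*Step 1: the initial phase.* Consider the ray of $s$-sparse points $t(3,0,m^{-1/2}\mathbf 1)$, $t\ge0$. For $t<\zeta\sqrt m$ we have $G_2=3-10t-12\gamma>1.9>G_1$, and the selected subgradient is $-(3,0,m^{-1/2}\mathbf 1)$. The iterates therefore move along this ray, with $F>\gamma$, for as long as $t<\zeta\sqrt m$. The first iterate with $t\ge\zeta\sqrt m$, if there is one, satisfies (4.2) and (4.3).

*Step 2: the projection preserves each condition.* Under (4.2), a removed entry of $a$ is a smallest entry of $a$. All other entries are then at least $\zeta$, so (4.2) persists.

Condition (4.3) could only be lost by removing $w$ when $V(w)>V(0)=1$. In that case $V(w)\le|w|$, and hence $y\le4\gamma|w|<|w|$. Removal of $w$ requires $|y|\ge|w|$. Thus $y<0$, and (4.3) persists.

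*Step 3: an iteration preserves both conditions.* Let $x$ satisfy (4.2) and (4.3), and let $z=x-\alpha d(x)=(w',y',a')$. Since $a'\ge a$, condition (4.2) holds at $z$, and hence after projection. For (4.3), Step 2 shows that it suffices to verify it either at $z$ or at its projection.

Suppose that $G_2>G_1$. Then $|w'-w|\le3\alpha$. If $y\le0$, then $y'=y\le0$. If $y>0$, then

$$
y'=y-12\gamma\alpha\le4\gamma(V(w)-14\gamma-3\alpha)\le4\gamma(V(w')-14\gamma).
$$

In both cases $z$ satisfies (4.3).

Suppose that $G_1\ge G_2$. Since $a\ge0$ and $2\zeta<1$, this implies

$$
|w-1|\le14\gamma-\gamma y.
$$

Together with (4.3), it forces $y\le0$. We have $y'=y+\alpha\gamma$, and there is nothing to prove if $y'\le0$. Otherwise,

$$
|w'-1|\ge\alpha-|w-1|\ge\frac{y'-y}{\gamma}-14\gamma+\gamma y\ge\frac{y'}{\gamma}-14\gamma.
$$

If $y'\ge\zeta$, this gives

$$
4\gamma(V(w')-14\gamma)\ge2y'-84\gamma^2\ge y',
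$$

so $z$ satisfies (4.3). If $0<y'<\zeta$, then (4.2) gives $a_i'\ge\min\{\zeta,2\alpha\gamma\}>y'$ for all $i$. The projection therefore removes $y'$ or $w'$. In the first case (4.3) is immediate. In the second case it follows from $V(0)=1$ and

$$
y'<84\gamma^2\le4\gamma(1-14\gamma),
$$

where we used $\gamma\le1/35$.

We have shown that $F(x^k)\ge\gamma$ for every $k$. Since $m<2/\rho$ and $\|x^*\|=\sqrt2$,

$$
\frac{F(x^k)-F^*}{L\|x^*\|}\ge\frac{\gamma(1-2\zeta)}{3.2\sqrt2}\ge\frac{0.86\,(\rho/2)^{1/4}}{35\cdot3.2\sqrt2}>\frac{\rho^{1/4}}{250}.\qquad∎
$$

By (4.1), the conditions $s\ge4r/\delta^4$ and $K\ge2/\delta^2$ suffice for error $\delta LR$ from the origin. For the pairs $(r,s)$ in Theorem 4.1, such a guarantee requires $s\ge r/(250\delta)^4$, whatever the stepsize rule.

The fourth power is a limitation of PSM itself. The standard estimate $\operatorname{dist}(x,S)\le\|x\|_1/(2\sqrt s)$ holds for every $x$ [13, Theorem 2.5]. Hence minimizing $F$ over $\{\|x\|_1\le\sqrt rR\}$ and projecting once gives error at most $\frac12\sqrt\rho\,LR$.

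### 4.2 The case $r=s$

When $r=s$, a simpler instance gives a better constant.

**Example 4.1.** Let $0<\gamma<\beta$ with $\gamma^2+\beta^2=1$. For $s=1$, consider

$$
F(y,a_1,a_2):=\max\{0,\ \gamma(1-y)-\beta\min\{a_1,a_2\}\},\qquad x^*=(1,0,0).
$$

This function is convex and $1$-Lipschitz, and $F^*=0$. At $(0,t,0)$ with $t\ge0$, it has value $\gamma$ and subgradient $(-\gamma,0,-\beta)$. A step with $\alpha>0$ gives $(\alpha\gamma,t,\alpha\beta)$, whose first entry is discarded. The points $(0,0,t)$ are treated symmetrically. Thus all iterates from the origin have error $\gamma$, for every stepsize sequence. Replication extends the example to every $r=s$.

Let $\gamma\uparrow1/\sqrt2$ and compare with (4.1). For $r=s$ and $x^1=0$, the best floor over all stepsize rules lies between

$$
\frac{LR}{\sqrt2}\approx0.707\,LR\qquad\text{and}\qquad\sqrt{\frac{\sqrt5-1}{2}}\,LR\approx0.786\,LR.
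$$

## 5 Conclusion

For prescribed stepsizes and unrestricted dimension, the optimal error floor of PSM and SPSM is $L\Phi$, up to an additive loss of $64D^2/s$ in $\Phi^2$. The known floor $L\|x^*\|$ is asymptotically optimal for distant initial points and can be lowered for all others. From the origin, arbitrary stepsizes leave a floor of order $(r/s)^{1/4}$ for the cardinalities covered by Theorem 4.1.

We have not determined the exact constant for small $s$, for a start at the origin, or for rules that use the direction of the subgradient. The strongly convex bounds of [1] are also not addressed here.

## References

[1] L. Pan, H. Xie, X. Xiu, J. Tao, New bounds for exact penalized cardinality-constrained optimization with pseudonormality conditions, arXiv:2605.16687 (2026).

[2] A. M. Tillmann, D. Bienstock, A. Lodi, A. Schwartz, Cardinality minimization, constraints, and regularization: A survey, SIAM Review 66 (2024) 403–477.

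[3] D. Liu, S. Li, Y. Shen, One-bit compressive sensing with projected subgradient method under sparsity constraints, IEEE Transactions on Information Theory 65 (2019) 6650–6663.

[4] P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, Advances in Neural Information Processing Systems 27 (2014).

[5] H. Liu, R. F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, arXiv:1804.08841 (2018).

[6] K. Axiotis, M. Sviridenko, Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime, International Conference on Machine Learning (2022).

[7] W. de Vazelhes, X.-T. Yuan, B. Gu, Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees, arXiv:2506.08558 (2025).

[8] X. Chen, O. Fu, J. Tu, Y. Zhang, Subgradient methods for nonsmooth sample average approximation, arXiv:2611.02534 (2026).

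[9] J. Shen, P. Li, A tight bound of hard thresholding, Journal of Machine Learning Research 18 (2018); arXiv:1605.01656.

[10] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[11] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Mathematical Programming 161 (2017) 307–345.

[12] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134 (2023).

[13] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.
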